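# Short Proofs of the Convex Hull Theorems for Two Core Capacitated Network Design Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single arc design problem asks how many copies of one type of facility to install on an arc that carries splittable, bounded flows of several commodities. Magnanti, Mirchandani and Vachani showed that the bounds, the capacity constraint and the arc residual capacity inequalities describe the convex hull of its feasible solutions.

This paper proves their theorem by a single exchange argument. We split a fractional point between the two adjacent integer capacity levels, placing as little flow as possible on the lower level. If that level is still overloaded, the commodities left on it identify a violated inequality. The proof holds for any positive real capacity and nonnegative real demands, and it uses neither duality nor an analysis of facets. We also give a short proof of the same authors' description of the three node problem, with positive demands, in the space of the design variables.

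**Keywords:** Convex hull, Network design, Residual capacity inequalities, Exchange argument.

**Abbreviated title:** SHORT CONVEX HULL PROOFS

## 1. Introduction

This paper concerns two polyhedra that arise from the *network loading problem* (NLP). In this problem, a planner buys capacity in blocks of size $C$ on the arcs $A$ of an undirected network with nodes $N$. The capacity must suffice to send $u_k$ units of each commodity $k\in Q$ from its origin $O(k)$ to its destination $D(k)$. If $y_{ij}$ counts the blocks on arc $\{i,j\}$, each costing $b_{ij}$, and $f^k_{ij}$ is the flow of commodity $k$ from $i$ to $j$, the model is as follows.

**Problem P(NLP):**

$$\text{minimize } \sum_{\{i,j\}\in A} b_{ij}y_{ij}$$

subject to:

$$f^k \text{ is a nonnegative flow of value } u_k \text{ from } O(k) \text{ to } D(k)\quad\text{for all } k\in Q \tag{1}$$

$$\sum_{k\in Q}(f^k_{ij}+f^k_{ji})\le Cy_{ij},\quad y_{ij}\ge 0\text{ and integer}\quad\text{for all }\{i,j\}\in A. \tag{2}$$

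The blocks might be leased transmission lines or trucks. Magnanti, Mirchandani and Vachani (1990, 1993), whom we cite as MMV, determined the convex hulls of two subproblems, one on a single arc and one on three nodes. Their main result is the single arc theorem (Theorem 3.5 of the 1990 report). They prove it by solving the integer program for every objective function and then finding a matching dual solution. This requires sorting the costs, separating several cases, and interpolating between dual solutions to cope with degeneracy.

Later research has extended the theorem in several directions. Atamtürk and Rajan (2002) showed how to separate the inequalities in linear time, and Yaman (2013) added a minimum load constraint. Atamtürk and Günlük (2017) survey the area and present the inequalities as mixed-integer rounding cuts. Two general results offer other routes to the theorem. Dash, Günlük and Wolsey (2016) bound the number of distinct nonzero coefficients that the continuous variables can have in a facet of a continuous knapsack set. With one integer variable the bound is one, and it then remains to describe the sets obtained by aggregating the continuous variables. Wolsey and Yaman (2016) describe the convex hull for several facilities with divisible capacities.

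Our proof needs no information about optimal solutions, dual solutions or facet coefficients. It writes a given fractional point directly as a convex combination of two feasible solutions. Apart from arithmetic, it uses only the fact that a linear function attains its minimum on a nonempty compact set.

Several ingredients have precedents. Splitting a point between the two sides of a disjunction is the basic device of disjunctive programming (Balas, 1998). Li, Wang, Chen and Dai (2026, Proposition 2.4), for example, use two adjacent integer levels to treat a set in two variables. For each fixed number of facilities, the feasible flows on an arc form a polymatroid. The splitting could therefore also be deduced from the general theorem on sums of polymatroids (see Schrijver, 2003, Chapter 44; for unions of polymatroids see Balas, Bockmayr, Pisaruk and Wolsey, 2004). Extremal choices like ours are familiar in that theory, but we use none of its results. Finally, the set of commodities that our argument produces is the one in the separation rule of Atamtürk and Rajan, whose work is in this respect the closest to ours. Our contribution is the direct argument, which to our knowledge has not appeared for this problem.

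Section 2 formulates the two subproblems. Section 3 proves the single arc theorem, and Section 4 proves the three node theorem. Section 5 contains closing remarks.

## 2. Description and Formulation of Subproblems

### Single Arc Design Problem

A Lagrangian relaxation of the flow conservation requirements in (1), with each flow bounded by its demand, decomposes by arc. On a given arc, let $g_k$ be the flow of commodity $k$ and let $y$ be the number of facilities. For any vector $x$ indexed by the finite set $Q$ and any $P\subseteq Q$, write $x_P=\sum_{k\in P}x_k$.

**Problem P(SADP):**

$$\text{minimize } by+\sum_{k\in Q}a_kg_k$$

subject to:

$$0\le g_k\le u_k\quad\text{for all }k\in Q,\qquad y\ge 0 \tag{3}$$

$$g_Q\le Cy \tag{4}$$

$$y\text{ integer.}$$

Let Conv(SADP) be the convex hull of the feasible solutions. We assume only that $C>0$ and $u_k\ge0$ are real numbers. MMV take these data to be integers with $u_Q>C$.

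### Three Node Network Problem

Consider a triangle with positive demands $u_{12},u_{13},u_{23}$ between its nodes. The number of facilities incident to nodes 1, 2 and 3 must be at least

$$d_1=\left\lceil\frac{u_{12}+u_{13}}{C}\right\rceil,\qquad d_2=\left\lceil\frac{u_{12}+u_{23}}{C}\right\rceil,\qquad d_3=\left\lceil\frac{u_{13}+u_{23}}{C}\right\rceil,$$

respectively. Following MMV, we state the problem in the design variables alone, using these *cutset* inequalities.

**Problem P(3N):**

$$\text{minimize } b_{12}y_{12}+b_{13}y_{13}+b_{23}y_{23}$$

subject to:

$$y_{12}+y_{13}\ge d_1,\qquad y_{12}+y_{23}\ge d_2,\qquad y_{13}+y_{23}\ge d_3 \tag{5}$$

$$y_{12},y_{13},y_{23}\ge0\text{ and integer.}$$

## 3. The Single Arc Design Problem

### Arc Residual Capacity Inequalities

For $P\subseteq Q$, define

$$\mu_P=\lceil u_P/C\rceil\qquad\text{and}\qquad r_P=u_P-(\mu_P-1)C,$$

so that $0<r_P\le C$. Carrying all the demand in $P$ takes $\mu_P$ facilities, and $r_P$ is the load on the last of them. The *arc residual capacity inequality* of MMV is $g_P-r_Py\le(\mu_P-1)(C-r_P)$. We use it in the equivalent form

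$$g_P\le(\mu_P-1)C+r_P\,(y-\mu_P+1). \tag{6}$$

### Validity

For completeness, we include the standard verification.

**Proposition 3.1.** *Every feasible solution to P(SADP) satisfies (6) for all $P\subseteq Q$.*

**Proof.** Let $t=y-\mu_P+1$, an integer. If $t\ge1$, the right side of (6) is at least $(\mu_P-1)C+r_P=u_P\ge g_P$. If $t\le0$, it is at least $(\mu_P-1)C+Ct=Cy\ge g_P$. ⊗

We can now state the main theorem.

**Theorem 3.2** (MMV). *Let $C>0$ and $u\ge 0$. Then Conv(SADP) is the set of points $(g,y)$ that satisfy the bounds (3), the capacity inequality (4), and the arc residual capacity inequalities (6) for all $P\subseteq Q$.*

### Underlying Geometry

Take a point $(g,y)$ lying strictly between the integer levels $m$ and $m+1$, and draw the segment through it from $(g,m)$ to $(g,m+1)$. The upper endpoint is feasible, but the lower one might be overloaded. Pivot the segment about $(g,y)$, keeping its endpoints on the two levels, so that flow passes from the lower endpoint to the upper one. The proof shows that any obstruction to removing the overload is a violated inequality (6).

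**Proof of Theorem 3.2.** By Proposition 3.1, every point of Conv(SADP) satisfies (3), (4) and (6). Conversely, let $(g,y)$ satisfy these inequalities. If $y$ is an integer, the point is feasible. Otherwise write $y=m+\theta$, with $m\ge0$ an integer and $0<\theta<1$.

Among all pairs of flow vectors $(v,w)$ with

$$g=(1-\theta)v+\theta w,\qquad 0\le v\le u,\qquad 0\le w\le u,\qquad w_Q\le(m+1)C, \tag{7}$$

choose one that minimizes $v_Q$. These pairs form a compact set containing $(g,g)$, so the minimum exists. If $v_Q\le mC$, then $(g,y)=(1-\theta)(v,m)+\theta(w,m+1)$ is a convex combination of two feasible solutions, as required.

Suppose instead that $v_Q>mC$. Since $(1-\theta)v_Q+\theta w_Q=g_Q\le(m+\theta)C$, we have $w_Q<(m+1)C$. Let $P=\{k:v_k>0\}$. Then $w_k=u_k$ for every $k\in P$, for otherwise lowering $v_k$ by $\theta\varepsilon$ and raising $w_k$ by $(1-\theta)\varepsilon$, with $\varepsilon>0$ small, would preserve (7) and reduce $v_Q$. Hence

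$$mC<v_P\le u_P=w_P<(m+1)C,$$

so $\mu_P=m+1$ and $u_P=mC+r_P$. But now

$$g_P=(1-\theta)v_P+\theta u_P>(1-\theta)mC+\theta(mC+r_P)=mC+\theta r_P,$$

which contradicts (6) for the set $P$. ⊗

The argument invokes only one of the inequalities (6). Identifying that inequality recovers the known separation rule.

**Corollary 3.3** (Atamtürk and Rajan, 2002). *Let $(g,y)$ satisfy (3) and (4), with $\theta=y-\lfloor y\rfloor>0$. Then $(g,y)\in$ Conv(SADP) if and only if it satisfies (6) for the set $T=\{k:g_k>\theta u_k\}$.*

**Proof.** Necessity follows from Proposition 3.1. If the point is not in Conv(SADP), the preceding proof produces a set $P$ whose inequality is violated. For $k\in P$, we have $g_k=(1-\theta)v_k+\theta u_k>\theta u_k$. For $k\notin P$, we have $g_k=\theta w_k\le\theta u_k$. Thus $P=T$. ⊗

**Example 3.4.** Take $u=(8,7,4)$ and $C=10$, as in Example 3.4 of MMV (1990), and let $y=3/2$.

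For $g=(6,6,1)$, the minimizing pair is $v=(4,5,0)$, $w=(8,7,2)$. Since $v_Q=9\le10$, the point $(g,y)$ is the midpoint of the feasible solutions $(v,1)$ and $(w,2)$.

For $g=(7,6,1)$, the minimizing pair is $v=(6,5,0)$, $w=(8,7,2)$, and $v_Q=11>10$. Commodities 1 and 2 remain on the lower level. Their inequality, $g_1+g_2\le10+5(y-1)$, cuts off the point because $13>12.5$. ⊗

## 4. The Three-node Network Loading Problem

Let $d=d_1+d_2+d_3$. Adding the inequalities (5), halving and rounding gives the valid *three-partition* inequality

$$y_{12}+y_{13}+y_{23}\ge\lceil d/2\rceil. \tag{8}$$

MMV prove the following theorem (Theorem 4.1 of the 1990 report) by listing primal and dual solutions for the possible patterns of costs and residual demands. We use instead the classical perturbation argument for constraints with consecutive ones.

**Theorem 4.1** (MMV). *Let $C$ and the three demands be positive. The inequalities (5), (8) and $y\ge0$ describe the convex hull of the feasible solutions to P(3N). If $d$ is odd, none of these seven inequalities is redundant. If $d$ is even, (8) is redundant and the other six form a nonredundant description.*

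**Proof.**

*The description.* The inequalities are valid. They define a pointed polyhedron whose recession cone is the nonnegative orthant. Since adding a unit vector to a feasible solution preserves feasibility, it suffices to show that every vertex $y$ is integer. Let $s=y_{12}+y_{13}+y_{23}$.

If all three inequalities (5) are tight at $y$, then $s=d/2$, and (8) forces $s$ to be an integer. So $y_{23}=s-d_1$, $y_{13}=s-d_2$ and $y_{12}=s-d_3$ are integers.

Otherwise, by symmetry, assume that $y_{13}+y_{23}>d_3$. Change coordinates to

$$p_1=y_{13},\qquad p_2=y_{13}+y_{12},\qquad p_3=s,$$

and put $p_0=0$. Each of the other six inequalities places an integer lower bound on a difference $p_j-p_i$. When such an inequality is tight, $p_i$ and $p_j$ are both integer or both fractional. Adding the same small number, of either sign, to all the fractional $p_i$ therefore keeps all seven inequalities satisfied. Since $y$ is a vertex, no $p_i$ is fractional, and $y$ is integer.

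*Nonredundancy.* Let $L$ be large. The point $(y_{12},y_{13},y_{23})=(-1,L,L)$ violates only $y_{12}\ge0$. Since $d_1\ge1$, the point $(0,0,L)$ violates only the first inequality in (5). By symmetry, all six nonnegativity and cutset inequalities are needed.

If $d$ is even, (8) is half the sum of the inequalities (5). If $d$ is odd, consider the point

$$(y_{12},y_{13},y_{23})=(d/2-d_3,\ d/2-d_2,\ d/2-d_1).$$

It satisfies (5) with equality. It is nonnegative because each $d_i$ is at most the sum of the other two; for instance, $d_2+d_3$ is an integer no smaller than $(u_{12}+u_{13})/C$. Its coordinates sum to $d/2$, so it violates only (8). ⊗

## 5. Conclusion

We have given self-contained proofs of both convex hull theorems of Magnanti, Mirchandani and Vachani. For the single arc problem, one extremal choice and one exchange show that a fractional point of the linear relaxation either lies on a segment joining feasible solutions on adjacent levels or violates an arc residual capacity inequality. The same argument names that inequality, so it also yields the separation rule of Atamtürk and Rajan. For the three node problem, a fractional vertex could occur only where all three cutset inequalities are tight, and the three-partition inequality removes that point whenever it is fractional.
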